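# Sharp algebraic rates for noise-free mean-field consensus-based optimization with the Heaviside switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The original consensus-based optimization (CBO) model contains a Heaviside factor that stops every agent which is better than the weighted mean. Its authors proved exponential concentration for the noise-free mean-field equation after deleting this factor. We show that the exponential rate can fail when a sharp factor is kept, and we identify the rates that replace it.

We consider $C^3$ objectives with a unique, nondegenerate global minimizer, and a weight parameter fixed above a threshold. The initial density is bounded, has compact support, and gives mass of order $a^d$ to balls of radius $a$ around the minimizer. The error is then $O(t^{-1/d})$, and this order is attained when the minimizer is a corner of the support. If $d\ge2$, the density is bounded below near the minimizer, and a symmetry keeps the weighted mean on a line, then convergence is either exponential or of exact order $t^{-2/(d-1)}$. For the Rastrigin benchmark, every sufficiently small nonzero shift leads to the second case. For quadratic objectives in dimensions two and three, we prove the same lower bound for a class of data without symmetry.

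**Keywords:** consensus-based optimization; mean-field equation; discontinuous drift; lower bounds.

## 1. Introduction

Consensus-based optimization was proposed by Pinnau, Totzeck, Tse and Martin [10] as a swarm method that can be studied through its mean-field limit. Agents drift towards a weighted mean, and a switch turns the drift off for those that are already better than the mean. Without noise, the mean-field dynamics for an objective $f$ are
$$
X_t'=-\lambda\,(X_t-v_t)\,H^\epsilon\big(f(X_t)-f(v_t)\big),\qquad v_t=\frac{\mathbb E[X_te^{-\alpha f(X_t)}]}{\mathbb E[e^{-\alpha f(X_t)}]}, \tag{1.1}
$$
where $H^\epsilon$ approximates the Heaviside function. We write $\rho_t$ for the law of $X_t$.

Both convergence results of [10] take $H^\epsilon\equiv1$. Lemma 2.2 there shows that the variance decays like $e^{-2\lambda t}$. Lemma 2.3 states, for a class of convex objectives, that the limit is close to the minimizer $x_*$ when $\alpha$ is large.

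Most later work also omits the switch. Carrillo, Choi, Totzeck and Tse [1] proved exponential concentration with noise for well-prepared data. They also observed numerically that the switch slows convergence, which is the closest precedent for our results. Exponential consensus of finite systems is proved in [7, 8]. For two noiseless agents on the line, Choi and Koo [3] bound the final error by $O(\alpha^{-1/2})$. Fornasier, Klock and Riedl [6] obtain exponential decay for nonconvex objectives down to a prescribed accuracy, on a finite time interval and with $\alpha$ depending on the accuracy. Exponential convergence on infinite intervals is known for variants with nonvanishing noise [5]. We know of no long-time rate, upper or lower, for the noise-free mean-field model with a sharp switch.

We ask how far the two lemmas of [10] extend to that model. Under assumption (A) below, and for fixed $\alpha\ge\alpha_0$, the answer has two parts.

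1. Convexity can be dropped and the limit is exactly $x_*$, but the worst-case error has exact order $t^{-1/d}$.
2. Exponential concentration can fail even for a quadratic objective with $x_*$ inside the initial support. For symmetric solutions in $d\ge2$, with an initial density bounded below near $x_*$, the only alternative to it is
$$
|v_t-x_*|\asymp t^{-2/(d-1)},\qquad \operatorname{Var}(\rho_t)\asymp t^{-(d+3)/(d-1)}.
$$

The second part is our main result. Its exponent comes from the level sets that carry the stationary states of [10, Lemma 2.1]. Agents collect on the shrinking level set through $v_t$ and slide along parabolas. When $|v_t-x_*|=r$, those still pulling on $v_t$ started in a paraboloid of mass $r^{(d-1)/2}$.

Section 2 defines solutions and proves the first part. Section 3 proves the dichotomy. Section 4 shows that the slow case occurs for a benchmark of [10] and gives examples without symmetry. Section 5 concludes.

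## 2. The CBO model with a sharp switch

We rescale time so that $\lambda=1$ and assume the following throughout.

**(A)** The function $f\in C^3(\mathbb R^d)$ has a unique global minimizer $x_*$, and $D^2f(x_*)$ is positive definite. The law $\rho_0$ has compact support and a bounded density, and $\rho_0\{|x-x_*|\le a\}\ge ca^d$ for small $a$.

### 2.1. Solutions and the limit $\epsilon\to0$

We treat the discontinuity in the manner of Filippov [4], as is done for opinion dynamics in [2].

**Definition 2.1.** A *solution* is a process $X$ with Lipschitz paths in the convex hull of $\operatorname{supp}\rho_0$ and initial law $\rho_0$ that satisfies, almost everywhere,
$$
X'=-h\,(X-v). \tag{2.1}
$$
Here $v$ is as in (1.1), and $h$ is a measurable process with values in $[0,1]$. We require $h=1$ when $f(X)>f(v)$ and $h=0$ when $f(X)<f(v)$.

We call a sample path an *agent*. It is *free*, *frozen* or *sliding* according to whether $f(X)$ is greater than, less than or equal to $f(v)$. Statements about agents and time derivatives hold almost everywhere.

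For smooth $H^\epsilon:\mathbb R\to[0,1]$, equation (1.1) is a locally Lipschitz ODE in $L^\infty$. Its unique solution stays in the initial convex hull, since all velocities point to a point of the current hull. Empirical initial laws give the $N$-agent system.

**Lemma 2.1.** *Let $H^\epsilon$ converge to the Heaviside function locally uniformly on $\mathbb R\setminus\{0\}$. Let $X^n$ solve (1.1) with $\epsilon_n\to0$ and with initial laws that are supported in the convex hull of $\operatorname{supp}\rho_0$ and converge weakly to $\rho_0$. Then a subsequence converges in law, locally uniformly in time, to a solution.*

*Proof.* The paths are uniformly bounded and uniformly Lipschitz. By tightness and Skorokhod's representation, we may assume that $X^n\to X$ locally uniformly, almost surely. Then $v^n\to v$.

Along a further subsequence, $h^n=H^{\epsilon_n}(f(X^n)-f(v^n))$ converges weakly-$*$ in $L^\infty$ to some $h$ with values in $[0,1]$. Where $f(X)\ne f(v)$, it converges pointwise to the required value. Passing to the limit in the integrated equation gives (2.1). ∎

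Thus solutions exist. We neither claim nor use uniqueness.

### 2.2. Convergence to the minimizer

The dynamics commute with affine maps, so we normalize $x_*=0$, $f(0)=0$ and $D^2f(0)=I$. Let $K$ be a closed ball centred at $0$ that contains $\operatorname{supp}\rho_0$. Put
$$
Y=X-v,\quad \omega=e^{-\alpha f},\quad \langle Z\rangle=\frac{\mathbb E[\omega(X)Z]}{\mathbb E\,\omega(X)},
$$
$$
\mathcal E=\mathbb Ef(X),\quad S=\mathbb E|Y|^2,\quad V=\mathbb E|X-\mathbb EX|^2.
$$
Positive constants $c,C$ may depend on $f,\rho_0,\alpha$, but never on time or on the agent. For $Z\ge0$ we have $\langle Z\rangle\asymp\mathbb EZ$. In particular $|v-\mathbb EX|^2\le CV$, so $V\le S\le CV$.

Since $f(x)\asymp|x|^2$ on $K$, there is $\kappa\ge1$ such that
$$
x,y\in K,\quad f(x)\le f(y)\quad\Longrightarrow\quad |x|\le\kappa|y|\ \text{ and }\ |x|\le|y|+C|y|^2. \tag{2.2}
$$
Thus $h>0$ implies $|v|\le\kappa|X|$, and $h<1$ implies $|X|\le\kappa|v|$. It follows that
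$$
|X'|\le(1+\kappa)|X|,\qquad |X|'\le-|X|+(1+\kappa)|v|. \tag{2.3}
$$
Hence $|X_t|$ and $|v_t|$ are bounded by the function $\ell(t)$ defined by
$$
\ell'=-\ell+(1+\kappa)|v|,\qquad \ell(0)=\text{radius of }K. \tag{2.4}
$$

**Lemma 2.2.** *There are $\alpha_0,t_0\ge0$ with the following property. For $\alpha\ge\alpha_0$ and every solution, $f(X_t)$ is nonincreasing on $[t_0,\infty)$ along every agent, and $\mathcal E'\le-cS$ there. If $D^2f$ is positive definite everywhere, one can take $\alpha_0=t_0=0$.*

*Proof.* Choose $a_0$ such that $\frac12I\le D^2f\le2I$ on $\{|x|\le a_0\}$. Choose $b\in(0,a_0^2)$ such that this ball contains $K\cap\{f<b\}$. If $f(X)<b$ and $h>0$, then $X$ and $v$ both lie in the ball. By convexity, whenever $f(X)<b$,
$$
f(X)'=-h\,\nabla f(X)\cdot Y\le-\big(f(X)-f(v)\big)_+. \tag{2.5}
$$
In particular, $\rho_t\{f<\delta\}\ge\rho_0\{f<\delta\}>0$ for $0<2\delta\le b$. We split the weighted mean at the level $2\delta$, as in the quantitative Laplace principle of [6], and obtain
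$$
|v_t|\le\sqrt{8\delta}+\frac{\ell(0)\,e^{-\alpha\delta}}{\rho_0\{f<\delta\}}.
$$
Choose $\delta$, and then $\alpha_0$, so that the right side is at most $\sqrt b/4$.

An agent with $f(X)\ge b$ on $[0,t]$ is then free on that interval, so $|X_t|\le e^{-t}\ell(0)+\sqrt b/4$. For $t$ beyond some $t_0$ this contradicts $f(X_t)\ge b$. Thus (2.5) holds for all agents after $t_0$.

Strong convexity and $\langle Y\rangle=0$ give $\langle f(X)-f(v)\rangle\ge c\langle|Y|^2\rangle$. Taking expectations in (2.5) yields $\mathcal E'\le-cS$. If $D^2f>0$ everywhere, both uses of convexity are valid on $K$ from time $0$. ∎

From now on $\alpha\ge\alpha_0$. By (2.2) and (2.3),
$$
|X_t|\le\kappa|X_s|\quad(t_0\le s\le t),\qquad |X_t|\le C|X_0|\quad(t\ge0). \tag{2.6}
$$

**Theorem 2.1.** *Assume (A) and $\alpha\ge\alpha_0$.*

1. *For every solution and $t\ge1$, the measure $\rho_t$ is supported within distance $Ct^{-1/d}$ of $x_*$.*
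2. *Suppose that $x_*$ is a corner, meaning that $n\cdot(x-x_*)\ge c|x-x_*|$ on $\operatorname{supp}\rho_0$ for some unit vector $n$. Then every solution satisfies $|v_t-x_*|\ge ct^{-1/d}$ for large $t$.*

*Proof.* We have $c|v|^2\le\mathcal E\le C(|v|^2+S)$, and $S$ is bounded. So for any $k>0$, the bound $S\ge c|v|^{2+k}$ implies $\mathcal E'\le-c\,\mathcal E^{1+k/2}$. With (2.4), this gives
$$
S\ge c|v|^{2+k}\ \text{ for large }t\quad\Longrightarrow\quad \mathcal E\le Ct^{-2/k},\quad \ell\le Ct^{-1/k}. \tag{2.7}
$$
By (2.6), agents with $|X_0|\le c|v_t|$ have $|Y_t|\ge|v_t|/2$. Hence (A) gives the hypothesis of (2.7) with $k=d$, which proves the first claim.

For the second, fix a small $a>0$ and let $F=\{n\cdot X_0\ge a\}$. Then $\langle\mathbf 1_{F^c}\rangle\le\mu:=Ca^d\le\frac12$ at all times. Put
$$
m(t)=ae^{-\mu t},\qquad \zeta(t)=\operatorname*{ess\,sup}_F\,(m-n\cdot X)_+ .
$$
All agents satisfy $n\cdot X\ge0$, so $n\cdot v\ge(1-\mu)(m-\zeta)\ge m-\zeta-\mu m$. An agent with $n\cdot X<m$ therefore obeys
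$$
(m-n\cdot X)'\le-\mu m+h(\zeta+\mu m)\le\zeta.
$$
Thus $\zeta(t)\le\int_0^t\zeta$, so $\zeta=0$ and $n\cdot v_t\ge\frac a2e^{-Ca^dt}$. Take $a=t^{-1/d}$. ∎

**Remark 2.1.** The lower bound is a version of the usual convex hull argument for consensus models (see [9]), with a small exceptional mass. It uses only $0\le h\le1$, so no other switching rule has a better order at a corner.

**Remark 2.2.** Let $d=1$, and suppose that $\rho_0$ charges both sides of $x_*$. By (2.3), no agent crosses $x_*$. Hence $S\ge c|v|^2$ and $\mathcal E$ decays exponentially. The effect studied next is therefore absent in dimension one, where the mean-field computations of [10] were made.

## 3. Interior minimizers in dimension $d\ge2$

In this section we add the following assumption.

**(B)** We have $d\ge2$, and the density of $\rho_0$ is bounded below near $x_*$. Both $f$ and $\rho_0$ are invariant under a finite group of isometries whose common fixed points form a line through $x_*$.

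A solution is *axial* if $v_t$ stays on this line. Solutions with a smooth switch are axial by uniqueness, so Lemma 2.1 provides axial solutions. Our normalization preserves (B), because $D^2f(0)$ commutes with the group.

Let $e$ be a unit vector along the line, and write $v=re$ and $x^1=x\cdot e$. By symmetry, $\nabla f(v)$ is parallel to $e$. Put
$$
k=\frac{d-1}2,\qquad \Phi(x)=|x|+x^1 .
$$
The set $\{\Phi\le a\}$ is the solid paraboloid $\{|x-x^1e|^2\le a^2-2ax^1\}$. Therefore
$$
\rho_0\{\Phi\le a\}\asymp a^k\qquad(a\to0). \tag{3.1}
$$
Since $\nabla\Phi=x/|x|+e$, equation (2.1) gives
$$
\Phi(X)'=-h\Big(1-\frac r{|X|}\Big)\Phi(X). \tag{3.2}
$$
For $f=|x|^2/2$ and $r>0$, this shows that $\Phi$ is conserved by frozen and sliding agents. The following lemmas control the free agents, the weights and the nonquadratic part of $f$.

### 3.1. The motion of the weighted mean

Differentiating $\mathbb E[\omega(X)Y]=0$ and using $\langle Y\rangle=0$ gives
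$$
v'=\langle(1-h)Y\rangle+q,\qquad q=-\alpha\langle f(X)'\,Y\rangle. \tag{3.3}
$$
By (2.2), the first term has norm at most $(2+C|v|)\,|v|\,\langle1-h\rangle$. For $t\ge t_0$, the second satisfies
$$
|q(t)|\le C\ell(t)^3,\qquad \int_t^\infty|q|\le C\ell(t)\,\mathcal E(t)\le C\ell(t)^3. \tag{3.4}
$$
The integral bound uses $f(X)'\le0$ and $|Y_s|\le2\kappa\ell(t)$ for $s\ge t$.

**Lemma 3.1.** *There is $\ell_1>0$, depending only on $f,K,\alpha$, with the following property. If*
$$
T\ge t_0,\qquad \ell(T)\le\ell_1,\qquad |v_T|\ge\ell(T)^{5/2}, \tag{3.5}
$$
*then $|v_t|\ge\ell(t)^{5/2}$ for all $t\ge T$. If no such $T$ exists, then $\ell=O(e^{-t})$ and $|v|=O(e^{-5t/2})$.*

*Proof.* By (2.4) and (2.6), we have $\ell\le\kappa(1+\kappa)\ell_1$ after $T$. Wherever $\frac12\le|v|/\ell^{5/2}\le1$, equations (2.4), (3.3) and (3.4) give
$$
\Big(\log\frac{|v|}{\ell^{5/2}}\Big)'\ge-2+\frac52-C\ell^{1/2}.
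$$
This is positive if $\ell_1$ is small, which proves the first claim.

If no $T$ exists, then $|v|<\ell^{5/2}$ eventually, because $\ell\to0$. Then $\ell'\le-\ell+C\ell^{5/2}$, which proves the second claim. ∎

In Lemmas 3.2–3.4 we consider an axial solution satisfying (3.5), and constants may depend on it. We orient $e$ so that $r>0$ on $[T,\infty)$, and we enlarge $T$ so that $r$ is small there. On this interval $\ell^3\le r^{6/5}$ and
$$
r'=-p+q\cdot e,\qquad p=\langle(1-h)(r-X^1)\rangle.
$$
If $f(X)\le f(v)$, convexity near $0$ gives $\nabla f(v)\cdot Y\le0$, that is, $X^1\le r$. Hence $p\ge0$. Together with (3.4) and $r\to0$, this yields
$$
r(t')\le r(t)+Cr(t)^{6/5},\qquad \int_t^\infty|r'|\le2r(t)\qquad(T\le t\le t'). \tag{3.6}
$$

Let $\gamma=\sqrt{2f}$, so that $\gamma(x)=|x|+O(|x|^2)$ and $\nabla\gamma(x)=x/|x|+O(|x|)$. Put
$$
R=\gamma(v),\qquad M=\min\{\gamma(X),R\}.
$$
Then $R=r(1+O(r))$ and $R'=r'(1+O(r))$. For $t\ge T$, every agent satisfies one of
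$$
\text{it is frozen throughout }[T,t],\qquad\text{or}\qquad M_t\ge R(t)\big(1-Cr(t)^{1/5}\big). \tag{3.7}
$$
Indeed, $M_t=R(t)$ unless the agent is frozen at $t$. If it is, and $s\ge T$ is its last non-frozen time, then $M_t=R(s)<R(t)$. So $r(s)<r(t)$, and (3.6) applies.

Up to small errors, the mean cannot contract faster than a free agent.

**Lemma 3.2.** *For $T\le t\le t'$,*
$$
r(t')\ge r(t)\exp\Big(-(t'-t)-Cr(t)^{1/5}-C\int_t^{t'}r^{1/5}\Big).
$$

*Proof.* The normalized weights equal $1+O(\ell^2)$. So (3.3) and (3.4) give
$$
(\log R)'\ge-2\,\mathbb E(1-h)-Cr^{1/5}.
$$
Every agent also satisfies $(\log M)'\ge-2h-Cr^{1/5}$. For free agents this follows from the last display. For frozen agents $M'=0$. For sliding agents $|M'|=|\gamma(X)'|\le h(2+Cr)R$.

Adding the two estimates eliminates $h$:
$$
(\log R+\mathbb E\log M)'\ge-2-Cr^{1/5}.
$$
Integrate from $t$ to $t'$. At time $t'$ use $M\le R$. At time $t$, (3.7), (2.3) and the boundedness of the density give
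$$
\mathbb E\log\frac RM\le Cr^{1/5}+\mathbb E\log_+\frac{Cr}{|X_0|}\le Cr^{1/5}.
$$
Dividing by two proves the claim. ∎

### 3.2. The agents behind the minimizer

**Lemma 3.3.** *There is $T_1\ge T$ such that, for $t\ge T_1$, every agent with $X_t^1\le0$ satisfies*
$$
|X_t|\le r(t)\big(1+Cr(t)^{1/5}\big),\qquad \Phi(X_t)\asymp\Phi(X_0).
$$
*For $t\le T_1$, the second estimate holds for all agents.*

*Proof.* We have $(X^1)'=h(r-X^1)$ with $r>0$. So an agent with $X^1_t\le0$ has $X^1\le0$ throughout $[T,t]$, and there
$$
|X|'\le-h|X|. \tag{3.8}
$$
Moreover, $\int_T^\infty e^tr\,dt=\infty$. Otherwise (2.4) gives $r\le\ell=O(e^{-t})$, so $r^{1/5}$ is integrable. Lemma 3.2 then gives $r\ge ce^{-t}$, a contradiction.

By Lemma 3.2 and (3.6), there is $T'\ge T$ such that
$$
e^{\tau-s}r(\tau)\ge\big(1-Cr(s)^{1/5}\big)r(s)\ge\tfrac34r(s)\qquad(T'\le s\le\tau\le s+2). \tag{3.9}
$$
A free agent obeys $(e^tX^1)'=e^tr$. We can therefore choose $T_1>T'$ such that every agent which is free throughout $[T',T_1]$ has $X^1_{T_1}>0$.

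Now let $X_t^1\le0$ with $t\ge T_1$. The agent has a last non-free time $s\in[T',t]$, and $|X_s|\le r(s)(1+Cr(s))$. If $t\ge s+2$, then (3.9) gives
$$
e^2X^1_{s+2}\ge-|X_s|+\tfrac32r(s)>0,
$$
which is impossible. So $t<s+2$. Now (3.8) and (3.9) give $r(s)\le Cr(t)$ and
$$
|X_t|\le e^{-(t-s)}|X_s|\le r(t)\big(1+Cr(t)^{1/5}\big).
$$

If $h>0$, we also have $|X|\ge r(1-Cr)$. So after $T_1$, and while $X^1\le0$, (3.8) yields
$$
h\Big|1-\frac r{|X|}\Big|\le Ch|X|^{1/5}\le-C\big(|X|^{1/5}\big)'.
$$
The time integral of the right side is bounded. On $[0,T_1]$, the left side is at most $1+\kappa$ for every agent. Both claims about $\Phi$ follow from (3.2). ∎

### 3.3. The time spent at each scale

The next lemma is the core of the lower bound. Agents that start outside a thin paraboloid cannot bring the mean much closer to the minimizer, and the others have little mass.

**Lemma 3.4.** *If $\tau\ge T_1$ and $\delta=r(\tau)$ is small enough, then*
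$$
r(t)\ge c\delta\qquad\text{for }\ \tau\le t\le\tau+c\delta^{-k}.
$$

*Proof.* Put
$$
F=\{\Phi(X_0)\ge\delta\},\qquad \Psi=X^1+M.
$$
By (3.1), $\langle\mathbf 1_{F^c}\rangle\le C\delta^k$. By (3.6), $r\le2\delta$ after $\tau$.

*Step 1: at time $\tau$ we have $\Psi\ge c_0\delta$ on $F$, for some $c_0\in(0,1]$.* If $X^1_\tau\le0$, Lemma 3.3 gives $\Psi\ge\Phi(X_\tau)-C\delta^{6/5}\ge c\delta$. Otherwise $\Psi\ge M$. By (3.7), either $M\ge\delta/2$, or $M=\gamma(X_T)\ge c|X_0|\ge c\delta/2$.

*Step 2: frozen and sliding agents almost conserve $\Psi$.* For frozen agents $\Psi'=0$. For sliding agents,
$$
M'=R'=\gamma(X)'=-\frac{h\,\nabla f(X)\cdot Y}{R}.
$$
Since $f(X)=f(v)$, Taylor expansion at $X$ and at $v$ shows that $\nabla f(X)\cdot Y$ and $-\nabla f(v)\cdot Y$ both equal $\frac12|Y|^2(1+O(r))$. Also $\nabla f(v)=r(1+O(r))e$. Therefore $h(r-X^1)=-(1+O(r))R'$, and
$$
|\Psi'|=|h(r-X^1)+R'|\le C\delta|r'|.
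$$

*Step 3: a barrier.* For a large constant $C_1$, define
$$
z=C_1\big(|q|+\delta|r'|+\delta^{1+k}\big),\qquad m(t)=c_0\delta-\int_\tau^tz,\qquad \zeta=\operatorname*{ess\,sup}_F\,(m-\Psi)_+ .
$$
By (3.4) and (3.6), we have $c_0\delta/2\le m\le\delta$ for $t-\tau\le c\delta^{-k}$, provided $c$ and $\delta$ are small. We work on this interval. The constants $C$ below do not depend on $C_1$.

Put $w=r+R-m+\zeta$. Since $X^1\ge\Psi-R$, we have $r-X^1\le w$ on $F$. On $F^c$, Lemma 3.3 gives $r-X^1\le6\delta\le w+7\delta$. The identity $\langle r-X^1\rangle=0$ and the definition of $p$ now imply
$$
w\ge-C\delta^{1+k},\qquad p\le w_++C\delta^{1+k}\le w+C\delta^{1+k}. \tag{3.10}
$$
A free agent has $\Psi=X^1+R$. If also $\Psi<m$, then $r-X^1>w-\zeta$, and so
$$
\Psi'=r-X^1+R'\ge w-\zeta-p-|q|-C\delta|r'|\ge-\zeta-z
$$
for $C_1$ large. With Step 2, every agent of $F$ satisfies $(m-\Psi)'\le\zeta$ while $\Psi<m$.

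By Step 1, $\zeta(t)\le\int_\tau^t\zeta$, so $\zeta=0$. The first inequality in (3.10) becomes $r+R\ge c_0\delta/2-C\delta^{1+k}$, which proves the lemma. ∎

### 3.4. The exact rate

**Theorem 3.1.** *Assume (A), (B) and $\alpha\ge\alpha_0$. Every axial solution has one of the following two behaviours as $t\to\infty$.*

- ***Fast:*** *$\rho_t$ is supported within distance $O(e^{-t})$ of $x_*$, and $|v_t-x_*|=O(e^{-5t/2})$.*
- ***Slow:***
$$
|v_t-x_*|\asymp W_2(\rho_t,\delta_{x_*})\asymp t^{-2/(d-1)},\qquad V(t)\asymp t^{-(d+3)/(d-1)}.
$$

*The solution is slow exactly when (3.5) holds for some $T$.*

*Proof.* By Lemma 3.1, it suffices to show that (3.5) implies the slow behaviour.

*Upper bound.* Let $t\ge T_1$, and consider an agent with $\Phi(X_0)\le c_1r(t)$. If $X^1_t\le0$, then $|Y_t|\ge r(t)$. Otherwise put $s=\inf\{\tau\ge T_1:X^1_\tau>0\}$. Then $X^1_s\ge0$, and either $s=T_1$ or $X^1_s=0$. So (2.6) and Lemma 3.3 give
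$$
|X_t|\le\kappa|X_s|\le\kappa\Phi(X_s)\le Cc_1r(t)\le r(t)/2
$$
for $c_1$ small. In both cases $|Y_t|\ge r(t)/2$. By (3.1),
$$
S\ge cr^{2+k}. \tag{3.11}
$$
Now (2.7) gives $\mathcal E\le Ct^{-2/k}$ and $\ell\le Ct^{-1/k}$.

*Lower bound.* For large $t$, choose $\delta$ with $c\delta^{-k}=t$, where $c$ comes from Lemma 3.4. Let $\tau$ be the first time after $T_1$ at which $r=\delta$. If $t\le\tau$, then $r(t)\ge\delta$. Otherwise Lemma 3.4 gives $r(t)\ge c\delta$. Hence $r(t)\ge ct^{-1/k}$. The claim about $W_2$ follows from $cr\le W_2(\rho_t,\delta_0)\le\ell$.

*Variance.* By (3.11), $V\ge ct^{-1-2/k}$. For the converse, note that $\omega$ is Lipschitz on $K$, so
$$
|v-\mathbb EX|=\frac{\big|\mathbb E[(X-\mathbb EX)(\omega(X)-\omega(\mathbb EX))]\big|}{\mathbb E\,\omega(X)}\le CV.
$$
Consequently,
$$
V'=-2\,\mathbb E\big[hY\cdot(Y+v-\mathbb EX)\big]\le\tfrac12|v-\mathbb EX|^2\le CV^2 .
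$$
By Lemma 2.2, $V$ is integrable, so $V(t)\le CV(s)$ for $s\le t$. For large $t$ we conclude that
$$
tV(t)\le C\int_{t/2}^tV\le C\,\mathcal E(t/2)\le Ct^{-2/k}.
$$
Finally, $1+2/k=(d+3)/(d-1)$. ∎

## 4. Examples of slow convergence

### 4.1. Shifted benchmarks

If $f$ and $\rho_0$ are even, then $X_t=e^{-t}X_0$ is a fast solution. An arbitrarily small shift destroys this behaviour.

**Proposition 4.1.** *Let $f$ and $\rho_0$ satisfy (A) and (B) and be even about $x_*$. There is $\alpha_0$, equal to $0$ if $D^2f>0$ everywhere, such that for each $\alpha\ge\alpha_0$ the following holds. If $B\neq0$ is small enough, then every axial solution starting from the translate of $\rho_0$ by $Be$ is slow.*

*Proof.* For small $|B|$, the quantities $K,\kappa,\alpha_0,t_0,\ell_1$ can be chosen independently of $B$. The same holds for the constants below.

Write $X_0=\xi+Be$, where $\xi$ has law $\rho_0$. Let $b'=v-b$ with $b(0)=Be$, and put
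$$
Z_t=e^{-t}\xi+b(t),\qquad \beta(t)=\sup_{s\le t}\big(|b(s)|+|v_s|\big).
$$
Then $(X-Z)'=-(X-Z)+(1-h)Y$, so $|X-Z|\le C\beta$.

An agent coincides with $Z$ until its first non-free time $s$, at which $|Z_s|\le\kappa|v_s|$. Thus $X_t\ne Z_t$ requires $|\xi|\le Ce^t\beta(t)$, and
$$
\mathbb E|X_t-Z_t|\le C\beta\,(e^t\beta)^d.
$$
Evenness gives $\mathbb E[\xi\,\omega(e^{-t}\xi)]=0$, so the weighted mean of $Z_t$ is $b+O(e^{-t}|b|)$. The weighted mean is Lipschitz in $L^1$ on $K$-valued variables. Hence
$$
|b'|=|v-b|\le Ce^{-t}|b|+C\beta\,(e^t\beta)^d. \tag{4.1}
$$

Let $T=\frac12\log(1/|B|)$. Since $X_0=Z_0$, we have $\beta(0)\le C|B|$. As long as $t\le T$ and $\beta\le|B|^{7/8}$, the last term in (4.1) is at most $C|B|^{13/8}$, because $d\ge2$. Gronwall's inequality then gives $|b|\asymp|B|$ and $\beta\le C|B|$. For small $B$, continuity extends these bounds to all of $[0,T]$.

At time $T$, (4.1) gives $|v_T|\ge c|B|$, and (2.4) gives $\ell(T)\le C|B|^{1/2}$. Thus (3.5) holds for small $B\neq0$. ∎

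The experiments of [10] start from the uniform law on $[-3,3]^d$ and include the Rastrigin function
$$
f(x)=\frac1d\sum_{i=1}^d\big[(x_i-B)^2-10\cos(2\pi(x_i-B))+10\big].
$$
For $d\ge2$ and $|B|<3$, assumption (B) holds with the group of coordinate permutations. For fixed $\alpha\ge\alpha_0$ we obtain the following orders.

| Shift | Solutions | $W_2(\rho_t,\delta_{x_*})$ |
|---|---|---|
| $B=0$ | $X_t=e^{-t}X_0$ | $\asymp e^{-t}$ |
| $B\ne0$, small depending on $\alpha$ and $d$ | all axial ones | $\asymp t^{-2/(d-1)}$ |
| $B=3$ | all | $\asymp t^{-1/d}$ |

The same table holds for $f(x)=\sum_i(x_i-B)^2$ and every $\alpha\ge0$.

**Remark 4.1.** In the setting of Proposition 4.1, suppose that the solutions of (1.1) with smooth switch satisfy $V(t)\le\psi(t)$ for all small $\epsilon$. By Lemma 2.1, some axial solution satisfies the same bound. Hence $\psi(t)\ge ct^{-(d+3)/(d-1)}$ for large $t$. So the exponential estimate of [10, Lemma 2.2] has no extension to (1.1) that is uniform in $\epsilon$.

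**Remark 4.2.** If $D^2f>0$ everywhere and $\alpha=0$, every axial solution with $\mathbb EX_0\ne x_*$ is slow. Indeed $q=0$, so $|v'|\le(2+C|v|)|v|$. Since $v\to0$, this gives $|v_t|\ge ce^{-9t/4}$, which excludes the fast case.

### 4.2. Data without symmetry

In dimensions two and three, an area estimate can replace (3.2). Let $f=|x|^2/2$, and now write
$$
r=|v|,\qquad U=\mathbb E\big[|Y|^2+(r^2-|X|^2)_+\big].
$$

**Proposition 4.2.** *For every sufficiently small $\nu>0$ the following holds. Let $d\in\{2,3\}$, $f=|x|^2/2$, $v_0\ne0$ and $\alpha|v_0|^2\le\nu$. Suppose that (A) holds, and that the part of $\rho_0$ in $\{|x|>|v_0|\}$ has mass at least $1-\nu$ and lies in $\{|x-v_0|^2\le9\nu U(0)\}$. Then every solution satisfies $|v_t|\ge ct^{-2/(d-1)}$ for $t\ge1$.*

To obtain such data, take $y\ne0$ with $\alpha|y|^2\le\nu/2$. Put mass $1-\nu$ in a sufficiently small ball around $y$. Spread the rest over $\{|x|\le|y|/2\}$ with any density bounded above and below.

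*Proof.* Put $D=-(r^2)'$ and $J=\mathbb E[h|Y|^2]$. Sliding agents satisfy $h|Y|^2=D$. Call the initially free agents the *bulk*. Call an agent *captured* once it has satisfied both $|X|\ge r$ and $|Y|^2\le2U$. The bulk is captured at time $0$.

*Step 1: captured agents stay close to $v$.* The hypotheses give $U(0)\le5\nu r(0)^2$, so $|X_0|\le\frac32r(0)$. Since $|X|$ is nonincreasing, the normalized weights are $1+O(\nu)$ at all times. Implied constants in this step are absolute.

Consider the maximal time interval on which $r,U>0$ and
$$
|X|\le2r\ \text{ for all agents},\qquad |Y|^2\le10\nu U\ \text{ on the bulk},\qquad |Y|^2\le3U\ \text{ for captured agents}.
$$
There $|q|\le4\alpha rU$. Since $-2v\cdot Y=|Y|^2+r^2-|X|^2$, equation (3.3) gives
$$
D=U-J+O(\nu U)\le2U.
$$
A free agent obeys $(|X|^2-r^2)'\le D-|Y|^2$. So uncaptured agents cannot leave the ball $\{|x|\le r\}$, and they are frozen or sliding.

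It follows that $J\le13\nu U$ and $D=(1+O(\nu))U$. Thus $r$ decreases, and captured agents never become frozen. They have $h\ge\min\{1,D/|Y|^2\}$, and in particular $h=1$ on the bulk. Now (3.3) and the Cauchy–Schwarz inequality give $|v'|\le2\sqrt{\nu U}$. Therefore
$$
U'=-2J-2v'\cdot\mathbb EY-D\,\mathbb P(|X|<r)\ge-C\sqrt\nu\,U.
$$

We have $|Y|'\le-h|Y|+|v'|$. This is at most $-|Y|/4$ for bulk agents with $|Y|^2\ge9\nu U$, and for captured agents with $|Y|^2\ge2U$. In both cases $|Y|^2/U$ decreases. So the sharper bounds $9\nu U$ and $2U$ are preserved.

An uncaptured agent contributes at most $4r^2$ to the integrand of $U$. Hence $U\le11\nu U+4r^2\,\mathbb P(\text{uncaptured})$, and
$$
U\le5r^2\,\mathbb P(\text{uncaptured})\le5\nu r^2. \tag{4.2}
$$
In particular $|X|\le\frac32r$ for all agents. All three defining bounds have improved strictly, and $r$ and $U$ decay at most exponentially. By continuity, the interval is $[0,\infty)$.

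*Step 2: few agents are uncaptured.* An agent with $|X_0|=a<r(0)$ is frozen until $r=a$, and then slides until it is captured. Put $u=v/r$, and use $s=-\log r$ as time. While the agent slides, its direction $\theta=X/r$ solves
$$
\frac{d\theta}{ds}=\frac{u-(u\cdot\theta)\theta}{1-u\cdot\theta}.
$$
This vector field on the unit sphere is smooth away from $u$, a point that uncaptured sliding agents avoid. For $d\in\{2,3\}$, its divergence satisfies
$$
\frac{1-(d-2)\,u\cdot\theta}{1-u\cdot\theta}\ge\frac{d-1}2=k.
$$
By Liouville's formula, the initial directions at radius $a>r(t)$ that are uncaptured at time $t$ have area at most $C(r(t)/a)^k$. Integrating in polar coordinates against the bounded density gives
$$
\mathbb P(\text{uncaptured})\le Cr^d+Cr^k\le Cr^k.
$$
By (4.2), $-(r^2)'\le2U\le Cr^{2+k}$. Integration proves the claim. ∎

## 5. Conclusion

The Heaviside factor changes both convergence statements of [10] for the noise-free mean-field model. Under (A) and for $\alpha\ge\alpha_0$, a sharp switch removes the residual error, but the best rate valid for all such data is $t^{-1/d}$. For axial solutions under (B), every solution that is not exponentially fast has error of exact order $t^{-2/(d-1)}$. Small shifts of a centred benchmark already produce this case.

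We have not proved the interior dichotomy without symmetry. Proposition 4.2 gives only its lower bound, for special data in dimensions two and three, and the divergence estimate used there fails for $d\ge4$. Whether the exponent $2/(d-1)$ governs generic data remains open. Our results make no claim about the model with noise.
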